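# Blind Resource Allocation with Regret Adapted to the Support of the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner repeatedly splits a budget among $n$ resources and observes only a noisy total cost. For smooth and strongly convex costs, Achddou, Cappé and Garivier proved that direct search has regret $O((T\log T)^{2/3})$, provided that the optimum is interior to the domain. We first remove this condition and obtain regret $O(\sqrt T)$ by direct search on every polytope. Our main result shows that, in resource allocation, a boundary optimum is an advantage. If the best allocation funds $k$ resources, an algorithm that knows neither $k$ nor $T$ has regret $O(\sqrt{knT})$, with no logarithmic factor. The cost may depend on all the resources, and no margin condition is needed. For $k\ll n$, this is below the order $n\sqrt T$ that worst-case guarantees cannot improve. The bound follows from an explicit function of the optimal allocation, which we show to be the optimal order of the regret near every point of the simplex, for all $T\ge n$.

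## 1 Introduction

### 1.1 Motivation: Allocations That Leave Resources Unused

An advertiser who can spread a daily budget over thousands of audiences will often do best by funding only some of them. Even under diminishing returns, an audience receives nothing when its first unit of spending earns less than the last unit spent elsewhere. The optimum then lies on a face of the simplex. The advertiser does not know which face, and sees only the aggregate outcome of each day.

The main theorem of Achddou et al. (2024) excludes this situation. Those authors expect it to be harmless in practice, and they ask whether another sampling scheme could reach regret $\sqrt T$. We answer this question, and then determine how the regret depends on the position of the optimum.

### 1.2 Model

Let $\mathcal D\subset\mathbb R^d$ be a bounded polytope defined by $M$ inequalities. In round $t$ the learner plays $X_t\in\mathcal D$ and observes $Y_t=f(X_t)+\xi_t$. Given the past and the learner's current random choices, $\xi_t$ is centered and $\sigma$-subgaussian. With $x^\star$ the minimizer of $f$ on $\mathcal D$, the gap and the regret are
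$$g(x)=f(x)-f(x^\star),\qquad R_T=\sum_{t=1}^T g(X_t).$$
Every evaluation must be feasible, and every evaluation counts in the regret. The norm $\|\cdot\|$ is Euclidean.

**Assumption 1.** For some $0<a\le\beta$, the gradient of $f$ is $\beta$-Lipschitz on $\mathcal D$ and $f-\frac a2\|\cdot\|^2$ is convex there.

We write $\kappa=\beta/a$. Assumption 1 implies
$$g(x)\ge \tfrac a2\|x-x^\star\|^2 .\tag{1}$$

Resource allocation is the case of the simplex $\mathcal S=\{x\in\mathbb R_+^n:\sum_i x_i=1\}$, with $n=d+1\ge2$. On $\mathcal S$ we use the norm of $\mathbb R^n$, and gradients are vectors with zero sum. A cost $\sum_i w_i(x_i)$ with $a\le w_i''\le\beta$ then satisfies Assumption 1 with the same constants for every $n$. Our upper bounds do not require this additive form.

### 1.3 Related Works

Achddou et al. (2024, Theorem 2) prove $\mathbb E R_T=O((T\log T)^{2/3})$ for two direct search methods, FDS-Plan and FDS-Seq, when $x^\star$ is interior. Noiseless direct search under convexity was analyzed by Dodangeh and Vicente (2016). Sequential tests of sufficient decrease, which FDS-Seq uses, are also studied by Ding et al. (2025).

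Other families of algorithms reach $\sqrt T$ up to logarithms (Agarwal et al., 2011). Under Assumption 1, Hazan and Levy (2014) obtain $\tilde O(d^{3/2}\sqrt T)$. Ito (2020) obtains $\tilde O(d\sqrt T)$ for an interior optimum and $\tilde O(d^{3/2}\sqrt T)$ otherwise. Shamir (2013) shows that $d\sqrt T$ is unavoidable in the worst case, even for quadratics. For general convex costs, Bakhtiari et al. (2026) prove $\tilde O(d^{3/2}\sqrt T)$, and Rajaraman and Han (2026) show that the exponent of $d$ is at least $4/3$. Nguyen and Do (2026) review recent progress between these exponents. All these guarantees are at least linear in the dimension.

Sparsity is known to help when it is a property of the function. Abbasi-Yadkori et al. (2012) obtain $\tilde O(\sqrt{kdT})$ for linear costs with a known number $k$ of nonzero coefficients. Wang et al. (2018) study zeroth-order optimization with sparse gradients. In our setting only the minimizer is sparse. With exact gradients, this kind of sparsity is exploited by the conditional gradient method of Garber and Meshi (2016). We know of no earlier $\sqrt{knT}$ regret bound under sparsity of the minimizer alone.

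Several of our tools are borrowed. Confidence levels that depend on the scale appear in Auer and Ortner (2010). Barrier regularization for bandits is due to Abernethy et al. (2008), and Hazan and Levy (2014) combine it with a quadratic term. We use the central path of interior-point methods (Nesterov and Nemirovskii, 1994) and relative strong convexity (Lu et al., 2018). Our random allocations are a local form of Maurey's empirical approximation (Pisier, 1981), used with a score-function estimator (Williams, 1992). Zrnic and Mazumdar (2022) give a different estimator that also stays in the simplex. Our lower bound adapts the block construction for sparse linear bandits (Lattimore and Szepesvári, 2020, Chapter 24).

### 1.4 Contribution

As a warm-up, Theorem 1 gives a direct search method with regret $O(\sqrt T)$ on any polytope, wherever the optimum lies. It strengthens the theorem of Achddou et al. in their general setting.

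Our main results concern resource allocation. For $x\in\mathcal S$ define
$$m(x,\mu)=\sum_{i=1}^n\min(x_i,\mu),\qquad 
\Gamma_T(x)=\inf_{0<\mu\le1}\Big\{\frac n{\mu^2}+T\mu\,m(x,\mu)\Big\}.$$
The ratio $m(x,\mu)/\mu$ counts the resources that $x$ funds at resolution $\mu$.

Theorem 2 gives a single algorithm with regret $O(\Gamma_T(x^\star))$ at all horizons. In particular, its regret is $O(\sqrt{knT})$ when $x^\star$ has $k$ nonzero coordinates. Theorem 3 gives a matching lower bound near every allocation.

The new step is to split the exploration budget into lots whose number is read from the current iterate, and to let that number set the speed of the algorithm.

## 2 Algorithms

### 2.1 Description of the Algorithms

The first algorithm compares its iterate $x$ with the points of a finite poll set $P(x,\alpha)\subset\mathcal D$, specified in Section 3.1. Poll points may lie closer to $x$ than the radius $\alpha$, so the iterate can reach the boundary. Each comparison runs from coarse to fine precision, so a poor point is dropped early.

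> **Algorithm 1 (graded direct search).** Input: $T$ and $x\in\mathcal D$. Set $J=\lceil\frac14\log_2T\rceil$ and $\tau_q=4^{-q}$.
>
> For each level $j=0,\dots,J$, run iterations $i=1,2,\dots$ as follows.
>
> 1. Test the points $x'\in P(x,2^{-j})$ in turn. A test goes through $q=0,\dots,j$. At index $q$, it takes $i^42^J8^q$ fresh samples at each of $x$ and $x'$, and forms the empirical estimate $\hat\Delta$ of $f(x')-f(x)$. It stops and rejects $x'$ if $\hat\Delta>\tau_q-2\tau_j$.
> 2. Move $x$ to the first point that is not rejected. If all points are rejected, end the level.
>
> After level $J$, keep playing $x$. Halt as soon as $T$ evaluations have been made.

The second algorithm works on $\mathcal S$ and tries several transfers of budget in one evaluation. It withdraws at most $\mu$ from each resource, cuts the total into equal lots, and hands the lots back at random. It then takes a mirror descent step.

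Let $\phi(x)=-\sum_i\log x_i$. Stage $j$ uses
$$\varepsilon_j=2^{-j},\qquad \nu_j=\varepsilon_j/n,\qquad \rho_j=a\varepsilon_j/\beta^2,$$
and the Bregman divergence of $\frac a2\|\cdot\|^2+\nu_j\phi$, namely
$$B_j(u,x)=\frac a2\|u-x\|^2+\nu_j\sum_i\Big(\frac{u_i}{x_i}-1-\log\frac{u_i}{x_i}\Big).$$

> **Algorithm 2 (search by lots).** Input: $a$ and $\beta$. Set $c=1/4000$ and $x=(1/n,\dots,1/n)$.
>
> For each stage $j=0,1,\dots$, repeat the following until the step sizes $\eta$ of the stage sum to at least $28$.
>
> 1. Solve $\mu\,m(x,\mu)=\rho_j$. Set $y_i=\min(x_i,\mu)$, $m=\sum_iy_i$, $s=\lceil m/\mu\rceil$ and $h=m/s$.
> 2. Draw $N\sim\mathrm{Multinomial}(s,y/m)$ and play $X=x-y+hN$. Let $\bar Y$ be the observation clipped to $[-7\kappa/\varepsilon_j,\,7\kappa/\varepsilon_j]$.
> 3. Set $\hat v_i=\bar Y\,(N_i/y_i-1/h)$ and $\eta=c\,\varepsilon_j\nu_j/(\kappa^2s)$.
> 4. Replace $x$ by the minimizer over $u\in\mathcal S$ of $\eta\,(\hat v+\nu_j\nabla\phi(x))^\top u+B_j(u,x)$.

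The map $\mu\mapsto\mu\,m(x,\mu)$ is an increasing bijection of $(0,\infty)$, so step 1 is well defined. The point $X$ is feasible because $y\le x$ and $hs=m$. The barrier keeps every coordinate of $x$ positive. Step 4 separates across coordinates once the multiplier of the budget constraint is fixed, so it reduces to one scalar equation.

### 2.2 Illustration

Suppose that the iterate has $k$ coordinates above $\mu$ and that the others have total mass at most $k\mu$. Algorithm 2 then uses between $k$ and $2k$ lots. Near a vertex it tries about one resource per round, as a multi-armed bandit algorithm would. Near the center, at fine resolution, it perturbs a constant fraction of the resources at once.

The function $\Gamma_T$ reflects these regimes. For $T\ge n$, substituting the value of $\mu$ shown gives the following bounds.

| Allocation $x$ | Bound on $m(x,\mu)$ | $\mu$ | Bound on $\Gamma_T(x)$ |
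|---|---|---|---|
| $k$ nonzero shares | $k\mu$ | $(n/(kT))^{1/4}$ | $2\sqrt{knT}$ |
| $i$-th largest share at most $i^{-\zeta}$, $\zeta>1$ | $O_\zeta(\mu^{1-1/\zeta})$ | $(n/T)^{\zeta/(4\zeta-1)}$ | $O_\zeta\big(n\,(T/n)^{2\zeta/(4\zeta-1)}\big)$ |
| arbitrary | $1$ | $(n/T)^{1/3}$ | $2n^{1/3}T^{2/3}$ |

## 3 Regret Analysis

### 3.1 Warm-up: Direct Search under General Linear Constraints

Let $\mathbb B(x,\alpha)$ be the closed ball of radius $\alpha$ around $x$.

**Assumption 2.** There are $S\ge1$ and $\gamma>0$ such that, for all $x\in\mathcal D$ and $\alpha\in(0,1]$:

- $P(x,\alpha)$ is a subset of $\mathcal D\cap\mathbb B(x,\alpha)$ with at most $S$ points;
- the convex hull of $P(x,\alpha)\cup\{x\}$ contains $x+\gamma(y-x)$ for every $y\in\mathcal D\cap\mathbb B(x,\alpha)$.

The learner can always meet this requirement. The vertices of $\mathcal D\cap(x+\alpha d^{-1/2}[-1,1]^d)$ satisfy it with $\gamma=d^{-1/2}$ and $S=\binom{M+2d}{d}$.

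**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies $\mathbb ER_T\le C\sqrt T$, where $C$ depends only on $a,\beta,\sigma,S,\gamma$ and $\max_{\mathcal D}g$.*

The constant does not involve the distance from $x^\star$ to the boundary. The algorithm uses none of $a$, $\beta$ and $\sigma$.

#### 3.1.1 Elements of Proof

The gradient need not vanish at a boundary optimum, so we bound the gap directly.

**Lemma 1.** *Let $\lambda\ge1$. If $f(x')-f(x)\ge-\lambda\alpha^2$ for all $x'\in P(x,\alpha)$, then $g(x)\le A\lambda^2\alpha^2$, where $A$ depends only on $a,\beta,\gamma$.*

When the tests are accurate, level $j$ starts with gap $O(\tau_j)$ and makes a bounded number of moves. A point reaches index $q$ of a test only if its gap is $O(\tau_q)$. The costs therefore form a geometric series. Appendix A makes this precise by measuring all testing errors with one random variable whose moments do not depend on $T$.

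### 3.2 The Resource Allocation Setting

We now track the dependence on the number of resources.

**Assumption 3.** The domain is $\mathcal S$, $|f|\le1$, $\sigma\le1$ and $a\le1\le\beta$.

Given bounds on $|f|$ and $\sigma$, this normalization is obtained by rescaling the observations and loosening $a$ and $\beta$.

**Theorem 2.** *Under Assumptions 1 and 3, Algorithm 2 satisfies, for every $T\ge1$,*
$$\mathbb ER_T\le C\kappa^6\,\Gamma_T(x^\star)\qquad\text{and}\qquad \mathbb ER_T\le C\kappa^4\sqrt{knT},$$
*where $k$ is the number of nonzero coordinates of $x^\star$ and $C$ is a universal constant.*

There is no additive term and no minimal horizon. The positive shares of $x^\star$ may be arbitrarily small, and an unused resource may be arbitrarily close to being worth funding.

For fixed $\kappa$, the second bound gains a factor $n/\sqrt k$ over the guarantees of Hazan and Levy (2014) and Ito (2020) that allow a boundary optimum. It gains a factor $\sqrt{n/k}$ over the worst-case order $n\sqrt T$.

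#### 3.2.1 Elements of Proof

The budget constraint enters through the following lemma.

**Lemma 2.** *Let $x,x'\in\mathcal S$ and suppose that $\mu\,m(x,\mu)=\mu'\,m(x',\mu')=\rho>0$. Then*
$$\frac\mu2\|x-x'\|_1\le\rho+\sqrt\rho\,\|x-x'\|,\qquad \frac{\mu}{\mu'}\le2+\frac{\|x-x'\|}{\sqrt\rho}.$$

Moving a whole lot biases each coordinate of $\hat v$ by $O(\beta\mu)$. The first inequality lets strong convexity absorb this bias with no factor of $n$. The second shows that an iterate near $x^\star$ uses about as many lots as $x^\star$ would.

In a stage of accuracy $\varepsilon$, we show that the divergence between a reference point and the iterate stays of order $\varepsilon$ in fourth moment. If $x^\star$ funds $k$ resources, the stage takes $O(nk/\varepsilon^2)$ rounds and costs $O(nk/\varepsilon)$. The number of completed stages is random, so we also bound the probability that a stage ends unusually early. The full proof is in Appendix B.

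### 3.3 Lower Bound

For $\theta\in\mathcal S$, let $f_\theta(x)=\frac12\|x-\theta\|^2$. This cost is additive across resources, has minimizer $\theta$, and satisfies Assumptions 1 and 3 with $a=\beta=1$.

**Theorem 3.** *Let the noise be standard Gaussian, let $T\ge n\ge2$, and fix any strategy.*

*(i) For every $x^\circ\in\mathcal S$, there is $\theta\in\mathcal S$ with $\|\theta-x^\circ\|^2\le\Gamma_T(x^\circ)/T$ such that, on $f_\theta$,*
$$\mathbb ER_T\ge\tfrac1{1400}\max\{\Gamma_T(x^\circ),\Gamma_T(\theta)\}.$$

*(ii) For every $2\le k\le n$, there is $\theta\in\mathcal S$ with at most $k$ nonzero coordinates such that, on $f_\theta$,*
$$\mathbb ER_T\ge\tfrac1{140}\min\{\sqrt{knT},\,n^{1/3}T^{2/3}\}.$$

The strategy may be designed for $x^\circ$, $k$ and $T$, whereas Algorithm 2 uses none of them. For fixed $\kappa$, the minimax regret over costs whose optimum funds at most $k$ resources is therefore of exact order
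$$\min\{\sqrt{knT},\,n^{1/3}T^{2/3}\},\qquad 2\le k\le n\le T,$$
and one algorithm attains it for all $k$ and $T$.

#### 3.3.1 Elements of Proof

We split the resources into blocks and hide one small lot in each block. The information gathered on a block is controlled by the squared size of the perturbations played there, and large perturbations cause regret. Appendix C gives the details.

## 4 Conclusion

Direct search can reach regret $O(\sqrt T)$ under linear constraints with no condition on the position of the optimum. In resource allocation, the optimal local order of the regret is $\Gamma_T(x^\star)$, and it is attainable without knowing anything about $x^\star$.

The sharp result is proved only on the simplex. Algorithm 2 uses gradient estimates and needs bounds on $a$ and $\beta$. The constants in both upper bounds are large, the powers of $\kappa$ are not claimed to be optimal, and we have not tested the algorithms numerically. Finding the analogue of $\Gamma_T$ for a general polytope remains open.

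# Supplementary Material

**Outline.** Appendices A, B and C prove Theorems 1, 2 and 3 respectively. They can be read independently.

## A General Linear Constraints

In this appendix, $C$ denotes constants that depend only on the quantities listed in Theorem 1.

### A.1 Preliminary Result

**Proof of Lemma 1.** By smoothness, each $x'\in P(x,\alpha)$ satisfies $\nabla f(x)^\top(x'-x)\ge-(\lambda+\beta/2)\alpha^2$. Put $\Lambda=(\lambda+\beta/2)/\gamma$. Assumption 2 gives
$$\nabla f(x)^\top(y-x)\ge-\Lambda\alpha^2\qquad\text{for all }y\in\mathcal D\cap\mathbb B(x,\alpha).$$
Take the point $y$ of the segment $[x,x^\star]$ at distance $\min(\alpha,\|x-x^\star\|)$ from $x$. By convexity and (1),
$$g(x)\le\nabla f(x)^\top(x-x^\star)\le\Lambda\alpha\max\big(\alpha,\sqrt{2g(x)/a}\big).$$
Hence $g(x)\le\max(\Lambda,2\Lambda^2/a)\,\alpha^2$. ∎

### A.2 Regret Bound

**Proof of Theorem 1.** Gaps are nonnegative. It is therefore enough to bound the regret of the uninterrupted search, followed by $T$ plays of its output.

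*Testing errors.* Call a *batch* the samples taken at one index $q$ of one test. For a batch in iteration $i$, let $\Delta=f(x')-f(x)$ and $w_{i,q}=i\,2^{(J-q)/4}$. The batch has $w_{i,q}^4/\tau_q^2$ samples at each point. Given the past, $\hat\Delta-\Delta$ is thus subgaussian with variance proxy $2\sigma^2\tau_q^2/w_{i,q}^4$. Define
$$Z=\max\Big(1,\ \sup_{\text{batches}}\,w_{i,q}|\hat\Delta-\Delta|/\tau_q\Big).$$
At most $S(J-q+1)$ batches share a pair $(i,q)$. Bounding the supremum by a sum gives
$$\mathbb EZ^{96}\le1+C\sum_{q=0}^J(J-q+1)\sum_{i\ge1}w_{i,q}^{-96}\le C.$$
The rest of the argument is pathwise.

*Rejected points.* If $x'$ is rejected at index $q$ of level $j$, then
$$\Delta>\tau_q-2\tau_j-Z\tau_q2^{-(J-q)/4}.$$
If $2^{(J-q)/4}\ge Z$, the right side is at least $-2\tau_j$. Otherwise,
$$Z\tau_q2^{-(J-q)/4}=Z\tau_J2^{7(J-q)/4}\le Z^8\tau_j.$$
In both cases $\Delta\ge-3Z^8\tau_j$. By Lemma 1, level $j$ can only end with $g(x)\le CZ^{16}\tau_j$. Since $\tau_{j-1}=4\tau_j$ and $\tau_0=1$, every level $j$ also starts with $g(x)\le CZ^{16}\tau_j$.

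*Accepted points.* A point accepted in iteration $i$ of level $j$ has $\hat\Delta\le-\tau_j$ at index $q=j$. Hence $\Delta\le-\tau_j+Z\tau_j/i$. The moves with $i<2Z$ raise the gap by at most $2Z^2\tau_j$ in total, and each later move lowers it by at least $\tau_j/2$. So the level has at most $CZ^{16}$ iterations, and $g(x)\le CZ^{16}\tau_j$ throughout.

*Summation.* A point that reaches index $q\ge1$ was not rejected at index $q-1$, so $\Delta\le(1+Z)\tau_{q-1}\le8Z\tau_q$. Both points of any batch therefore have gap at most $CZ^{16}\tau_q$. This also holds for $q=0$, because $g$ is bounded. The batch costs at most $CZ^{16}i^42^{J+q}$, and the whole search costs at most
$$CZ^{96}\sum_{q=0}^J(J-q+1)2^{J+q}\le CZ^{96}4^J\le CZ^{96}\sqrt T.$$
Playing the output $T$ times costs at most $CZ^{16}T4^{-J}\le CZ^{16}\sqrt T$. Taking expectations completes the proof. ∎

## B Resource Allocation

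In this appendix, $C$ denotes universal constants. We drop the stage index when it is fixed. The symbol $\mathbb E_t$ denotes expectation given the past at the start of the current round.

### B.1 Preliminary Results

**Proof of Lemma 2.** Write $m=m(x,\mu)$. Both vectors sum to one, so
$$\tfrac12\|x-x'\|_1=\sum_i(x_i-x_i')_+=\sum_i(x_i'-x_i)_+.$$
In the first sum, the indices with $x_i<\mu$ contribute at most $m$. There are at most $m/\mu$ other indices, and they contribute at most $\sqrt{m/\mu}\,\|x-x'\|$. Multiplying by $\mu$ gives the first claim.

For the second claim we may assume $\mu'\le\mu$. Then
$$\frac\rho{\mu'}=m(x',\mu')\le m(x',\mu)\le m+\tfrac12\|x-x'\|_1\le\frac{2\rho+\sqrt\rho\,\|x-x'\|}{\mu}.\qquad∎$$

We record some relations between the quantities of one round. By definition,
$$a\rho=\varepsilon/\kappa^2,\qquad\beta\rho\le\varepsilon,\qquad\beta^2\rho=a\varepsilon,\qquad\eta\le c.$$
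Since $\rho\le1$, we have $\mu\le1$, and hence $\mu\le m\le\min(1,n\mu)$. Together with $\mu m=\rho$, this gives
$$\rho\le\mu,\qquad \frac\rho n\le\mu^2\le\rho,\qquad \frac\rho{\mu^2}\le s\le\min\Big(n,\frac{2\rho}{\mu^2}\Big),\qquad\frac\mu2\le h\le\mu,\qquad sh^2\le\rho.\tag{2}$$
Let $H_i=a+\nu/x_i^2$ and $\|v\|_*^2=\sum_iv_i^2/H_i$.

**Lemma 3 (one evaluation).** *In every round, for every $u\in\mathcal S$ and $z=u-x$:*

1. $\mathbb E_t\,g(X)\le g(x)+\varepsilon$;
2. $\mathbb E_t\,\hat v^\top z\le\nabla f(x)^\top z+29\varepsilon+\frac a4\|z\|^2$;
3. $\eta\,\mathbb E_t\|\hat v\|_*^2\le2c\varepsilon$, *and* $\eta\|\hat v\|_*\le10c\sqrt\nu$ *surely*;
4. $\eta\,\mathbb E_t(\hat v^\top z)^2\le2ca\nu\mu\sum_iz_i^2/y_i$.

**Proof.** Let $\pi=y/m$. Write $N=\sum_{l=1}^se_{I_l}$, where the $e_i$ are the coordinate vectors and the $I_l$ are independent with law $\pi$. Then
$$\mathbb E_tN=y/h,\qquad \mathbb E_t\|N-y/h\|^2\le s,\qquad \|N-y/h\|^2\le2s^2.$$

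*Claim 1.* We have $\mathbb E_tX=x$ and $\mathbb E_t\|X-x\|^2\le sh^2\le\rho$. Smoothness gives $\mathbb E_t\,g(X)\le g(x)+\beta\rho/2$.

*Clipping.* Condition also on $I=(I_1,\dots,I_s)$. The noise has second moment at most $1$ and fourth moment at most $16$. Hence $\mathbb E_t[\bar Y^2\mid I]\le2$ and $\mathbb E_t[Y^4\mid I]\le81$. Using $\beta\le\kappa$ and (2),
$$\big|\mathbb E_t[\bar Y\mid I]-f(X)\big|\le81\Big(\frac{\varepsilon}{7\kappa}\Big)^3\le\frac{\varepsilon^2}{4\kappa^3}\le\frac{\beta\rho^2}4\le\beta h^2.\tag{3}$$

*Claim 2.* Let $X'=x-y+h\pi+h\sum_{l\ge2}e_{I_l}$. This point lies in $\mathcal S$ and satisfies $\mathbb E_t\|X'-x\|^2\le\rho$. By symmetry of the lots,
$$\frac{\mathbb E_t[f(X)N_i]}{y_i}=\frac1h\,\mathbb E_t[f(X)\mid I_1=i]=\frac1h\,\mathbb E_tf\big(X'+h(e_i-\pi)\big).$$
Since $\|e_i-\pi\|^2\le2$, the first-order expansion of $f$ at $X'$ has error at most $\beta h^2$. By (3), replacing $f(X)$ with $\bar Y$ changes the left side by at most $\beta h$. Therefore
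$$\mathbb E_t\hat v=\lambda\mathbf 1+\mathbb E_t\nabla f(X')+w$$
for some scalar $\lambda$ and some $w$ with $\|w\|_\infty\le2\beta\mu$. As $\mathbf 1^\top z=0$, Lemma 2 gives
$$\mathbb E_t\hat v^\top z-\nabla f(x)^\top z\le\beta\sqrt\rho\,\|z\|+2\beta\mu\|z\|_1\le4\beta\rho+5\beta\sqrt\rho\,\|z\|.$$
The right side is at most $4\varepsilon+5\sqrt{a\varepsilon}\,\|z\|\le29\varepsilon+\frac a4\|z\|^2$.

*Claim 3.* If $y_i=x_i$, then $y_i^2H_i\ge\nu$. Otherwise $y_i^2H_i\ge a\mu^2\ge a\rho/n=\nu/\kappa^2$. Thus
$$\|\hat v\|_*^2\le\frac{\kappa^2}\nu\,\bar Y^2\,\|N-y/h\|^2.$$
This has mean at most $2\kappa^2s/\nu$ and never exceeds $98\kappa^4s^2/(\nu\varepsilon^2)$. Substituting $\eta=c\varepsilon\nu/(\kappa^2s)$ gives both bounds.

*Claim 4.* We have $\hat v^\top z=\bar Y\sum_lz_{I_l}/y_{I_l}$. The summands are independent, and they are centered because $\mathbf 1^\top z=0$. Hence $\mathbb E_t(\hat v^\top z)^2\le\frac2h\sum_iz_i^2/y_i$. Finally, $\eta/h=c\varepsilon\nu/(\kappa^2m)=ca\nu\mu$. ∎

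The barrier may be infinite at $x^\star$, so we compare the iterates with interior points. We average the central path over all later stages, so that no coordinate of the reference point more than doubles from one stage to the next.

For $j\ge-1$, let $F_j=g+\nu_j\phi$ and let $\bar x^j$ be its minimizer on $\mathcal S$. For $j\ge0$, define
$$u^j=\sum_{l\ge j}2^{j-l-1}\bar x^l,\qquad W_j(x)=B_j(u^j,x)+\varepsilon_j.$$

**Lemma 4 (reference points).** *For every $j\ge0$ and every $x\in\mathcal S$ with positive coordinates:*

1. $g(u^j)\le\varepsilon_j$ *and* $F_j(u^j)-F_j(x)\le3\varepsilon_j-\frac12g(x)$;
2. $a\|u^j-x\|^2\le2W_j(x)$, $\ \nu_j\sum_i|u^j_i/x_i-1|\le2W_j(x)$ *and* $a\|x-x^\star\|^2\le4W_j(x)$;
3. $W_{j+1}(x)\le13\,W_j(x)$.

*Moreover, $W_0(\mathbf 1/n)\le6$.*

**Proof.** *Claim 1.* Convexity and the optimality of $\bar x^j$ give
$$g(\bar x^j)\le\nabla f(\bar x^j)^\top(\bar x^j-x^\star)=\nu_j\sum_i\big(1-x_i^\star/\bar x_i^j\big)\le\varepsilon_j.$$
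By convexity, $g(u^j)\le\varepsilon_j$. Since $u^j\ge\bar x^j/2$ coordinatewise, $\phi(u^j)\le\phi(\bar x^j)+n\log2$. Hence $F_j(u^j)\le\min F_j+2\varepsilon_j$.

On the other hand, $F_j-\frac12g=\frac12F_{j-1}$ is minimized at $\bar x^{j-1}$. So
$$F_j(x)-\tfrac12g(x)\ge F_j(\bar x^{j-1})-\tfrac12g(\bar x^{j-1})\ge\min F_j-\varepsilon_j.$$
These two inequalities prove the claim.

*Claim 2.* The first bound is immediate. The second follows from $|r-1|\le2(r-1-\log r)+1$ for $r>0$. For the third, (1) gives
$$a\|x-x^\star\|^2\le2a\|x-u^j\|^2+4g(u^j)\le4B_j(u^j,x)+4\varepsilon_j.$$

*Claim 3.* Write $u=u^j$, $u'=u^{j+1}$, $r_i=u_i/x_i$ and $W=W_j(x)$. Since $u=(\bar x^j+u')/2$, we have $u'\le2u$ coordinatewise. Therefore
$$B_{j+1}(u',x)\le\frac a2\|u'-x\|^2+\frac{\nu_j}2\sum_i(2r_i-1-\log r_i)+\nu_{j+1}\big(\phi(u')-\phi(u)\big).$$
We bound the three terms in turn.

- By (1), the first is at most $a\|u-x\|^2+a\|u'-u\|^2\le2W+6\varepsilon_j$.
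- By claim 2, the second is at most $\frac12W+\frac12\nu_j\sum_ir_i\le2W$.
- By claim 1 for stage $j+1$ at the point $u$, the third is at most $3\varepsilon_{j+1}+g(u)\le\frac52\varepsilon_j$.

Adding $\varepsilon_{j+1}$ gives $W_{j+1}(x)\le4W+9\varepsilon_j\le13W$.

*Initial point.* At $x=\mathbf 1/n$ we have $\sum_i(u_i^0/x_i-1)=0$. The barrier part of $B_0(u^0,x)$ then equals $\nu_0(\phi(u^0)-\phi(x))$, which is at most $3+g(x)/2\le4$ by claim 1. The quadratic part is at most $1$, and $\varepsilon_0=1$. ∎

### B.2 Intermediate Results

**Lemma 5 (one step).** *Let $W$ and $W_+$ be the values of $W_j$ at the iterate before and after a round of stage $j$. Then $W_+\le2W$ and, for $p\in\{2,4\}$,*
$$\mathbb E_tW_+^p\le\Big(1-\frac\eta2\Big)W^p-\eta\,W^{p-1}g(x)+C\eta\,\varepsilon^p.$$

**Proof.** Let $x^+$ be the new iterate, $G=\hat v+\nu\nabla\phi(x)$ and $z=u^j-x$. The optimality condition for $x^+$ and the three-point identity for Bregman divergences give
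$$\delta:=W_+-W=\eta\,G^\top z+Q,\qquad Q=\eta\,G^\top(x-x^+)-B_j(x^+,x)\ge0.$$

*The remainder $Q$.* Write $B_j(u,x)=\sum_id_i(u_i)$. Dropping the budget constraint gives
$$Q\le\sum_i\sup_{v>0}\{\eta G_i(x_i-v)-d_i(v)\}.$$
By Lemma 3(3) and $\nu\le x_i^2H_i$,
$$\eta|G_i|\le10c\sqrt{\nu H_i}+c\nu/x_i\le11c\,x_iH_i\le x_iH_i/4.$$
We have $d_i(x_i)=d_i'(x_i)=0$, and $d_i''\ge H_i/4$ on $(0,2x_i]$. In particular $d_i'(2x_i)\ge\eta|G_i|$. By concavity, the $i$-th supremum may be restricted to $(0,2x_i]$, where it is at most $2\eta^2G_i^2/H_i$.

Since $\|\nu\nabla\phi(x)\|_*^2\le n\nu=\varepsilon$, we obtain $Q\le4\eta^2\|\hat v\|_*^2+4\eta^2\varepsilon$. Lemma 3(3) yields
$$Q\le404c^2\varepsilon,\qquad\mathbb E_tQ\le12c\,\eta\varepsilon.\tag{4}$$

*The mean of $\delta$.* Strong convexity of $f$ gives $\nabla F_j(x)^\top z\le F_j(u^j)-F_j(x)-B_j(u^j,x)$. Also $\frac a4\|z\|^2\le\frac12B_j(u^j,x)$. Combining these with Lemma 3(2), Lemma 4(1) and (4), we get
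$$\mathbb E_t\delta\le\eta\big(34\varepsilon-\tfrac12W-\tfrac12g(x)\big).\tag{5}$$

*The size of $\delta$.* Lemma 4(2) gives $a\|z\|^2\le2W$ and $|\nu\nabla\phi(x)^\top z|\le\nu\sum_i|z_i|/x_i\le2W$. By Cauchy–Schwarz and Lemma 3(3),
$$\eta|\hat v^\top z|\le10c\sqrt\nu\,\Big(\sum_iH_iz_i^2\Big)^{1/2}\le10c\Big(\sqrt{\nu a}\,\|z\|+\nu\sum_i\frac{|z_i|}{x_i}\Big)\le35cW.$$
Hence $|\delta|\le(37c+404c^2)W\le W$.

*The second moment of $\delta$.* Since $1/y_i\le1/\mu+1/x_i$,
$$\sum_i\frac{z_i^2}{y_i}\le\frac{\|z\|^2}\mu+\|z\|\sum_i\frac{|z_i|}{x_i}\le\frac{2W}{a\mu}+\sqrt{\frac{2W}a}\,\frac{2W}\nu.$$
Both $\nu$ and $a\mu^2$ are at most $\varepsilon\le W$. Lemma 3(4) therefore gives $\eta\,\mathbb E_t(\hat v^\top z)^2\le10cW^2$. Splitting $\delta$ into $\eta\hat v^\top z$, $\eta\nu\nabla\phi(x)^\top z$ and $Q$, and using (4),
$$\mathbb E_t\delta^2\le3(10+4+12)\,c\,\eta W^2=78c\,\eta W^2.$$

*Conclusion.* For $|\delta|\le W$ and $p\in\{2,4\}$,
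$$(W+\delta)^p\le W^p+pW^{p-1}\delta+11W^{p-2}\delta^2.$$
Take expectations and use (5) and $11\cdot78c\le\frac14$. Young's inequality gives $34p\,\varepsilon W^{p-1}\le\frac14W^p+C\varepsilon^p$, and the lemma follows. ∎

From now on the algorithm is run indefinitely. Write $x_t$ and $\eta_t$ for the iterate and the step size of round $t$. Write $W_{(t)}=W_j(x_t)$ when round $t$ belongs to stage $j$. Let $\Omega_j\ge1$ be the value of $W_j/\varepsilon_j$ at the start of stage $j$, and let $\mathcal F_j$ be the history at that time.

**Lemma 6 (one stage).** *For every $j\ge0$, we have $\mathbb E\,\Omega_j^4\le C$ and*
$$\mathbb E\Big[\sum_{t\in\text{stage }j}\eta_tW_{(t)}\big(W_{(t)}+g(x_t)\big)\,\Big|\,\mathcal F_j\Big]\le C\varepsilon_j^2\Omega_j^2.$$

**Proof.** Since $s\le n$, the length of each stage has a deterministic bound. By Lemmas 4 and 5, so do the variables $W_{(t)}$ of that stage. Optional stopping therefore applies.

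The step sizes of a stage sum to a number in $[28,29]$. Summing Lemma 5 with $p=2$ over the stage proves the second claim.

For the first claim, let $\Sigma_t$ be the sum of the step sizes of the stage up to and including round $t$. It is known before the draw of round $t$. Multiply Lemma 5 with $p=4$ by $e^{\Sigma_t/2}$, use $e^{\eta/2}(1-\eta/2)\le1$, and sum over the stage. The value $W_{\rm end}$ of $W_j$ at the end of the stage then satisfies
$$\mathbb E[W_{\rm end}^4\mid\mathcal F_j]\le(e^{-14}\Omega_j^4+C)\,\varepsilon_j^4.$$
Lemma 4(3) gives $\Omega_{j+1}\le26\,W_{\rm end}/\varepsilon_j$. As $26^4e^{-14}<\frac12$, we get $\mathbb E\,\Omega_{j+1}^4\le\frac12\mathbb E\,\Omega_j^4+C$. The claim follows from $\Omega_0\le6$. ∎

### B.3 Regret Bound

**Proof of Theorem 2.** Let $\mu_j$ solve $\mu_j\,m(x^\star,\mu_j)=\rho_j$, and put
$$\eta_j^\star=\frac{c\,\varepsilon_j\nu_j\mu_j^2}{\kappa^2\rho_j}=\frac{c\,a\,\varepsilon_j\mu_j^2}{n}.$$
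The function $m(x^\star,\mu)$ is nondecreasing in $\mu$, and $m(x^\star,\mu)/\mu$ is nonincreasing. Since $\rho_{j+1}=\rho_j/2$, it follows that
$$\sqrt2\le\mu_j/\mu_{j+1}\le2,\qquad\eta_j^\star\le8\eta_{j+1}^\star.\tag{6}$$

Consider a round $t$ of stage $j$, with resolution $\mu$. Lemma 4(2) gives $\|x_t-x^\star\|^2/\rho_j\le4\kappa^2W_{(t)}/\varepsilon_j$. By Lemma 2, both $\mu/\mu_j$ and $\mu_j/\mu$ are at most $4\kappa\sqrt{W_{(t)}/\varepsilon_j}$. The bounds on $s$ in (2) then give
$$\max\Big(\frac{\eta_t}{\eta_j^\star},\frac{\eta_j^\star}{\eta_t}\Big)\le\frac{32\kappa^2W_{(t)}}{\varepsilon_j}.\tag{7}$$

*Cost of a complete stage.* By Lemma 3(1), (7) and Lemma 6,
$$\mathbb E\Big[\sum_{t\in\text{stage }j}g(X_t)\,\Big|\,\mathcal F_j\Big]
\le\frac{32\kappa^2}{\varepsilon_j\eta_j^\star}\,\mathbb E\Big[\sum_{t\in\text{stage }j}\eta_tW_{(t)}\big(g(x_t)+\varepsilon_j\big)\,\Big|\,\mathcal F_j\Big]
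\le\frac{C\kappa^2\varepsilon_j}{\eta_j^\star}\,\Omega_j^2.$$
Let $E_j\in\mathcal F_j$ be the event that stage $j$ starts no later than round $T$. By Cauchy–Schwarz and $\mathbb E\,\Omega_j^4\le C$,
$$\mathbb ER_T\le C\sum_{j\ge0}\frac{\kappa^2\varepsilon_j}{\eta_j^\star}\,\mathbb P(E_j)^{1/2}.\tag{8}$$

*Probability of reaching a stage.* On $E_{j+1}$, stage $j$ has at most $T$ rounds. With sums over that stage, Hölder's inequality gives $1\le(\sum_t\eta_t)^3\le T^2\sum_t\eta_t^3$. By (7) and Lemma 6,
$$\mathbb P(E_{j+1})\le T^2\Big(\frac{32\kappa^2\eta_j^\star}{\varepsilon_j}\Big)^2\,\mathbb E\sum_t\eta_tW_{(t)}^2\le C(\kappa^2T\eta_j^\star)^2.\tag{9}$$

*Summation.* Put $b=\beta^2/a\in[1,\kappa^2]$, so that $\varepsilon_j=b\rho_j$. Term $j$ of (8) is always at most $C\kappa^4n/(b\mu_j^2)$. For $j\ge1$, it is also at most $C\kappa^4T\varepsilon_j$, by (9) and (6).

Use the first bound for $j\le J$ and the second for $j>J$. By (6) and $\varepsilon_j=2^{-j}$, both sums are dominated by geometric series. For every $J\ge0$,
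$$\mathbb ER_T\le C\kappa^4\Big(\frac n{b\mu_J^2}+bT\rho_J\Big).$$

Now fix $\mu>0$ and let $J$ be the first index with $\mu_J\le\mu$. Then $\rho_J\le\mu\,m(x^\star,\mu)$. If $J\ge1$, we also have $\mu_J\ge\mu/2$ by (6). If $J=0$, then $b\mu\,m(x^\star,\mu)\ge b\rho_0=1$, and we use $R_T\le2T$ instead. In both cases,
$$\mathbb ER_T\le C\kappa^4\Big(\frac n{b\mu^2}+bT\mu\,m(x^\star,\mu)\Big).$$
The first bound of the theorem follows from $1\le b\le\kappa^2$. The second follows from $m(x^\star,\mu)\le k\mu$, on choosing $b\mu^2=\sqrt{n/(kT)}$. ∎

## C Lower Bound

### C.1 Preliminary Result

**Lemma 7.** *Let $1\le q\le n/2$ be an integer. Let $z\in\mathbb R_+^n$ and $\delta>0$ satisfy $\sum_iz_i+q\delta=1$ and $\delta^4\le n/(24qT)$. For every strategy, there are distinct indices $i_1,\dots,i_q$ such that, for $\theta=z+\delta\sum_le_{i_l}$, the expected regret on $f_\theta$ is at least $qT\delta^2/16$.*

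**Proof.** Let $L=\lfloor n/q\rfloor$. Then $L\ge2$ and $L\ge n/(2q)$, so $\delta^4\le L/(12T)$. Choose $q$ disjoint blocks of $L$ resources. Draw $i_l$ uniformly in block $l$, independently across blocks. Let $w_t^l$ be the restriction of $X_t-z$ to block $l$. Then
$$R_T\ge\frac12\sum_{l=1}^q\sum_{t=1}^T\|w_t^l-\delta e_{i_l}\|^2.\tag{10}$$

Fix a block $l$ and the indices chosen in the other blocks. For $i$ in block $l$, consider the event
$$A_i=\Big\{\sum_{t=1}^T\|w_t^l-\delta e_i\|^2<T\delta^2/2\Big\}.$$
By the triangle inequality in $\mathbb R^{LT}$, these events are disjoint, and each of them implies $\sum_t\|w_t^l\|^2\le3T\delta^2$.

Interrupt the experiment just before answering a query that would bring $\sum_t\|w_t^l\|^2$ above $3T\delta^2$. No interruption occurs on $A_i$. So $A_i$ is an event of the interrupted experiment, with unchanged probability.

Let $P_i$ be the law of the interrupted experiment when $i_l=i$. Let $P_0$ be its law under the cost $f_\theta(x)+\delta(x_{i_l}-z_{i_l})$. Expanding the square shows that this cost does not depend on $i_l$. The chain rule for Gaussian observations gives
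$$\sum_i\mathrm{KL}(P_0,P_i)=\frac{\delta^2}2\,\mathbb E_0\sum_{t\text{ answered}}\|w_t^l\|^2\le\frac32T\delta^4.$$
By the inequalities of Pinsker and Jensen,
$$\frac1L\sum_iP_i(A_i)\le\frac1L+\sqrt{\frac{3T\delta^4}{4L}}\le\frac34.$$
Each block therefore contributes at least $\frac12\cdot\frac14\cdot\frac{T\delta^2}2=T\delta^2/16$ to the mean of the right side of (10). Some choice of indices has expected regret at least the average. ∎

### C.2 Proof of Theorem 3

*Part (i).* Since $T\ge n$, there is $\mu\in(0,1]$ with $T\mu^3m(x^\circ,\mu)=n$. Put
$$m=m(x^\circ,\mu),\qquad s=m/\mu\in[1,n],\qquad V=n/\mu^2=Ts\mu^2.$$
The two terms in the definition of $\Gamma_T$ are monotone in opposite directions, and both equal $V$ at $\mu$. Hence $V\le\Gamma_T(x^\circ)\le2V$.

Take $q=\lceil s/4\rceil$, so that $s/4\le q\le\min(s,n/2)$. Take also
$$\delta=\mu/3,\qquad y_i=\min(x_i^\circ,\mu),\qquad z=x^\circ-\frac{q\delta}m\,y.$$
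Since $q\delta/m\le1/3$, we have $z\ge0$. Moreover, $\sum_iz_i+q\delta=1$ and $\delta^4=n/(81sT)\le n/(24qT)$. Lemma 7 gives a point $\theta$ with $\mathbb ER_T\ge V/576$.

The vector $\theta-x^\circ$ is a difference of two nonnegative vectors, and $\|y\|^2\le\mu m=s\mu^2$. So
$$\|\theta-x^\circ\|^2\le q\delta^2+\tfrac19\|y\|^2\le\tfrac29s\mu^2\le\Gamma_T(x^\circ)/T.$$
Finally, $m(\theta,\mu)\le m+q\delta\le\frac43m$, which gives $\Gamma_T(\theta)\le\frac73V$. Thus $\max\{\Gamma_T(x^\circ),\Gamma_T(\theta)\}\le\frac73V\le1344\,\mathbb ER_T$.

*Part (ii).* Take
$$q=\min\{\lfloor k/2\rfloor,\lfloor(T/n)^{1/3}\rfloor\},\qquad\delta=\Big(\frac n{24qT}\Big)^{1/4},\qquad z=(1-q\delta)e_1.$$
Here $1\le q\le n/2$ and $(q\delta)^4=q^3n/(24T)\le1$, so Lemma 7 applies. The resulting $\theta$ has at most $q+1\le k$ nonzero coordinates. Since $q\ge\frac13\min\{k,(T/n)^{1/3}\}$,
$$\mathbb ER_T\ge\frac{\sqrt{qnT}}{16\sqrt{24}}\ge\frac1{140}\min\{\sqrt{knT},\,n^{1/3}T^{2/3}\}.\qquad∎$$
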